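\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\lenv}{\overleftarrow{\mathrm{env}}}
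\newcommand{\lprox}{\overleftarrow{\mathrm{P}}}
\newcommand{\oK}{\overline{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Query Complexity of Relatively Lipschitz\\
Composite Sampling via Mirror-Langevin Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many queries to the nonsmooth part $g$ are needed to sample from a density proportional to $\e^{-f-g}$ when regularity is measured by a mirror map. Let $\varphi$ be any $C^2$ function with positive definite Hessian. Let $f$ be known and $\alpha$-strongly convex relative to $\varphi$, let $g$ be an average of convex functions that are $L$-Lipschitz relative to $\varphi$, and put $\Lambda=\max\{1,L^2/\alpha\}$. From an $M$-warm start, an expected $O(\Lambda\log^3(2M\Lambda/\eps))$ evaluations of random summands of $g$ give total variation error $\eps$. In the worst case $\Omega(\Lambda)$ evaluations are necessary, even if they are exact. The upper bound does not involve the dimension, and it needs no self-concordance, curvature bound or smoothness of $g$. Without a warm start, $\widetilde O(\Lambda^{3/2})$ evaluations suffice. If Bregman proximity operators of random summands are also available, $\widetilde O(\Lambda/\eps)$ calls suffice, which is optimal up to logarithms at fixed accuracy. Only queries to $g$ are counted. Operations involving $f$ and $\varphi$ alone, including exact simulation of their mirror-Langevin diffusion, are free. The main tool is a weighted inequality for the resolvent of this diffusion, which replaces pointwise gradient estimates.
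\end{abstract}

\section{Introduction}

The guarantees of mirror descent for nonsmooth optimization depend on a Lipschitz constant and a strong convexity constant, both measured in a geometry chosen by the user. They do not depend on the dimension or on the finer regularity of the mirror map. It is natural to ask for the same in sampling.

\citet{lau2022} approached this goal for composite potentials. They replaced the nonsmooth part by a Bregman--Moreau envelope and applied a mirror-Langevin algorithm to the result. For a Lipschitz nonsmooth part and a strongly convex kernel, their smoothing error is dimension-free (their Proposition~3.6). Their mixing bound is not. It is linear in the dimension and polynomial in the inverse accuracy, and it requires a modified self-concordance constant that is small compared with the strong convexity (their Corollary~4.3). Dimension-free high-accuracy bounds are known in Euclidean geometry \citep{gopi2022} and for regularizers that are log-Laplace transforms \citep{gopi2023llt,gu2026}. These bounds rely on the explicit exponential form of the transition kernels.

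We show that, as far as queries to the nonsmooth part are concerned, no special structure of the mirror map is needed.

\subsection{Composite Potentials and Mirror-Langevin Diffusions}

Let $\cX\subseteq\RR^d$ be a nonempty open convex set. The target $\pi$ and the \emph{reference measure} $\mu$ are the probability measures on $\cX$ given by
\begin{equation}\label{eq:target}
\pi\propto \e^{-f-g},\qquad \mu\propto\e^{-f},\qquad g=\Ex_\xi\, g_\xi .
\end{equation}
The domain $\cX$ and the function $f$ are known. They describe constraints and a prior or regularizer. The function $g$ carries the data and is accessible only through its summands $g_\xi$. A deterministic $\xi$ corresponds to exact access to $g$.

Given a mirror map $\varphi$, write
\[
\Gamma(u,v)=\ip{\nabla u}{[\nabla^2\varphi]^{-1}\nabla v},\qquad \Gamma(u)=\Gamma(u,u).
\]
The mirror-Langevin diffusion for $\mu$ is the reversible diffusion with Dirichlet form $\int\Gamma(u,v)\dd\mu$. For sufficiently regular data it solves
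\[
\mathrm{d}\nabla\varphi(X_t)=-\nabla f(X_t)\dd t+\sqrt2\,[\nabla^2\varphi(X_t)]^{1/2}\dd B_t .
\]
This process does not involve $g$. As in \citet{ahn2021}, we treat the diffusion step as exact. As in \citet{gopi2022,gopi2023llt}, we measure cost by the number of queries to $g$.

\subsection{Contributions}

Suppose that $\varphi$ is $C^2$ with positive definite Hessian, that $f-\alpha\varphi$ is convex, and that each $g_\xi$ is convex with $\Gamma(g_\xi)\le L^2$. Put $\Lambda=\max\{1,L^2/\alpha\}$. We prove the following bounds on the expected number of queries for total variation error $\eps$.
\begin{enumerate}[label=(\roman*)]
\item From an $M$-warm start, $O(\Lambda\log^3(2M\Lambda/\eps))$ values of random summands suffice (Theorem~\ref{thm:warm}).
\item Without a warm start, $\widetilde O(\Lambda^{3/2})$ values suffice. So do $\widetilde O(\Lambda/\eps)$ values and Bregman proximal steps on random summands (Theorem~\ref{thm:cold}).
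\item The same bounds hold for every norm, every $f$ that is $\alpha$-strongly convex in that norm, and convex summands that are $L$-Lipschitz in that norm (Corollary~\ref{cor:norm}).
\item Up to logarithms, (i) is optimal in the worst case, even for exact values. The second bound in (ii) is optimal at fixed accuracy for access to random summands (Theorem~\ref{thm:lower}). The hard instances are Euclidean, so in these two regimes no mirror map is harder than the quadratic one.
\end{enumerate}

The algorithm for (i) runs the reference diffusion for an exponential time and then applies a Metropolis test. The difficulty is to show that it mixes. Standard proofs compare the proposals from two nearby points, or propagate a Poincar\'e inequality along the heat flow. For a Hessian metric these arguments require control of third or higher derivatives of $\varphi$, which need not exist here. We use instead an elliptic equation satisfied by the one-step conditional variance. A logarithmic test function transfers the resulting energy estimate from $\mu$ to $\pi$ at an exponentially small additive cost (Theorem~\ref{thm:resolvent}).

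\subsection{Related Work}

\subsubsection{Mirror Descent-Type Sampling Algorithms}
\citet{chewi2020} derived convergence of the mirror-Langevin diffusion from the Brascamp--Lieb inequality. \citet{ahn2021} analyzed a discretization through the Bregman transport cost. Their results include a dimension-free rate, polynomial in $1/\eps$, for Lipschitz potentials and mirror maps that are strongly convex in a norm. Our warm-start generator (Proposition~\ref{prop:prox}) adapts their argument and those of \citet{durmus2019} and \citet{salim2019} to proximal steps and arbitrary $\varphi$. High-accuracy mirror samplers were given by \citet{srinivasan2024} and \citet{chen2026exact}. They assume self-concordance and relative smoothness, and their bounds are polynomial in $d$.

\subsubsection{Nonsmooth Sampling}
The closest results build on the proximal sampler \citep{lee2021,chen2022}. \citet{gopi2022} obtained the Euclidean bound $\widetilde O(\Lambda)$ with values of random summands, together with a lower bound for that oracle. They do not need a warm start. \citet{chen2026high} obtained a dimension-free Euclidean bound from gradients alone. Private optimization in general norms leads to targets of the form \eqref{eq:target} with a non-Euclidean regularizer \citep{gopi2023norms}. This motivated the sampler of \citet{gopi2023llt} and its refinement by \citet{gu2026}. Both require a geometry generated by a log-Laplace transform, whereas we allow any $\varphi$. \citet{liu2026} treat the complementary Euclidean problem, in which the smooth part is queried and the nonsmooth part has a sampling oracle.

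\subsubsection{Proposals Reversible for a Reference Measure}
With a Gaussian reference measure our chain is a relative of the preconditioned Crank--Nicolson algorithm, whose dimension-free mixing was studied by \citet{hairer2014}. \citet{guan2025} use heat kernels on manifolds under a Ricci lower bound. We also borrow four standard devices: exponential weights for elliptic estimates \citep{davies1989}, weak Poincar\'e inequalities for Markov chains \citep{andrieu2022}, the Poisson estimator \citep{beskos2006}, and annealing \citep{lovasz2006}.

\subsection{Notation}
We write $\|\nu-\nu'\|_\TV=\sup_A|\nu(A)-\nu'(A)|$ and denote relative entropy by $\KL(\nu\|\nu')$. A law $\nu$ is \emph{$M$-warm} for $\pi$ if $\nu\le M\pi$. The Euclidean norm is $|\cdot|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $\widetilde O(\cdot)$ hides powers of $\log(2\Lambda/\eps)$. A \emph{window} is a nonempty bounded open convex set $K$ with $\oK\subset\cX$. The measures $\mu$ and $\pi$ conditioned on $K$ are $\mu_K$ and $\pi_K$.

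\section{Preliminaries}

Throughout, $\varphi\in C^2(\cX)$ has positive definite Hessian. On a window, $\nabla^2\varphi$ is bounded above and below by positive multiples of the identity, and every finite convex function on $\cX$ is Lipschitz. These facts justify our calculations, but the associated constants enter none of the bounds.

\begin{definition}[Bregman divergence, envelope and proximity operator]
Set $D_\varphi(z,x)=\varphi(z)-\varphi(x)-\ip{\nabla\varphi(x)}{z-x}$. For convex $h$ and $\lambda>0$, the \emph{left Bregman--Moreau envelope} is
\[
\lenv_{\lambda,h}(x)=\inf_{z}\,\{h(z)+\lambda^{-1}D_\varphi(z,x)\},
\]
and $\lprox_{\lambda,h}(x)$ is the minimizer. We minimize over $\cX$ when the minimum is attained there, as it is for supercoercive Legendre $\varphi$. Otherwise we minimize over the closure of the window in use. The proofs cover both cases.
\end{definition}

\begin{definition}[Bregman transport cost]
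For probability measures $\nu,\rho$ on a window, $\cT(\nu,\rho)$ is the infimum of $\Ex D_\varphi(Z,X)$ over couplings of $Z\sim\nu$ and $X\sim\rho$.
\end{definition}

\begin{definition}[Reference resolvent]
Let $K$ be a window on which $f$ is Lipschitz, and let $\tau>0$. For $u\in L^2(\mu_K)$, let $R_\tau u$ be the unique $v\in H^1(K)$ such that
\begin{equation}\label{eq:res}
\int\bigl[v\zeta+\tau\Gamma(v,\zeta)\bigr]\dd\mu_K=\int u\zeta\dd\mu_K\qquad\text{for all }\zeta\in H^1(K).
\end{equation}
\end{definition}

The operator $R_\tau$ is self-adjoint and Markov \citep[Chapter~1]{fukushima2011}. It is therefore given by a $\mu_K$-reversible kernel $R_\tau(x,\mathrm{d}y)$. This kernel runs the reference diffusion, reflected in $K$, for an exponential time of mean $\tau$. We apply it only to absolutely continuous laws.

We use the Brascamp--Lieb inequality in the following form. If $W\colon\cX\to\RR$ is such that $W-\alpha\varphi$ is convex, and $\nu\propto\e^{-W}\mathbf 1_K$, then
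\begin{equation}\label{eq:BL}
\Var_\nu(u)\le\frac1\alpha\int\Gamma(u)\dd\nu\qquad\text{for all }u\in H^1(K).
\end{equation}
For $W\in C^2$ see \citet{brascamp1976} and \citet[Section~2]{bobkov2000}. The general case follows by mollifying $W-\alpha\varphi$ near $\oK$.

\section{Resolvent Sampling Algorithms}

\subsection{Assumptions and Related Properties}

\begin{assumption}\label{a:phi}
The function $\varphi$ is $C^2$ on $\cX$, and $\nabla^2\varphi$ is positive definite everywhere.
\end{assumption}

\begin{assumption}\label{a:f}
The function $f\colon\cX\to\RR$ is such that $f-\alpha\varphi$ is convex, where $\alpha>0$. Both $\e^{-f}$ and $\e^{-f-g}$ are integrable.
\end{assumption}

\begin{assumption}\label{a:g}
The map $(\xi,x)\mapsto g_\xi(x)$ is measurable and is integrable in $\xi$ for each $x$. Each $g_\xi\colon\cX\to\RR$ is convex and \emph{$L$-Lipschitz relative to $\varphi$}, meaning that $\Gamma(g_\xi)\le L^2$ almost everywhere.
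\end{assumption}

The last condition is that of \citet{ahn2021} and \citet[Definition~C.1]{lau2022}, without differentiability. By Jensen's inequality $g$ satisfies it too. Increasing $L$ if necessary, we assume that $\Lambda=L^2/\alpha\ge1$.

An algorithm knows $\cX,\varphi,f,\alpha$ and $L$. It reaches $g$ through two kinds of calls, each of which draws a fresh independent $\xi$. A \emph{value call} at $(x,y)$ returns $g_\xi(x)$ and $g_\xi(y)$. A \emph{proximal call} at $(x,\lambda)$ returns $\lprox_{\lambda,g_\xi}(x)$.

\begin{proposition}\label{prop:basic}
Let Assumptions~\ref{a:phi}--\ref{a:g} hold and let $K$ be a window.
\begin{enumerate}[label=(\alph*)]
\item We have $\KL(\pi_K\|\mu_K)\le\Lambda$ and $\pi(\cX\setminus K)^2\le\e^{\Lambda}\mu(\cX\setminus K)$.
\item For $x,z\in\oK$ and $\lambda>0$, we have $0\le g_\xi(x)-\lenv_{\lambda,g_\xi}(x)\le\lambda L^2$ and
\begin{equation}\label{eq:proxstep}
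D_\varphi\bigl(z,\lprox_{\lambda,g_\xi}(x)\bigr)\le D_\varphi(z,x)+\lambda\bigl(g_\xi(z)-g_\xi(x)\bigr)+\lambda^2L^2 .
\end{equation}
\end{enumerate}
\end{proposition}

Appendix~\ref{sec:proofs} contains all proofs. By part (a), a window carrying nearly all the mass of $\pi$ can be chosen without any query. Enlarging the window does not change the number of queries.

\subsection{The Resolvent Metropolis Algorithm}

Fix a window $K$ and a parameter $\ell\ge1$, and set $\tau=1/(8\ell^2L^2)$. One step of the \emph{resolvent Metropolis algorithm} (RMA) from $x\in K$ is as follows.
\begin{enumerate}
\item Draw $y\sim R_\tau(x,\cdot)$ and, independently, $N\sim\mathrm{Poisson}(1)$.
\item Make $N$ value calls at $(x,y)$. Let $\delta_j$ be $g_{\xi_j}(y)-g_{\xi_j}(x)$ clipped to $[-1,1]$.
\item Move to $y$ with probability $\frac12\prod_{j=1}^N\frac{1-\delta_j}{2}$. Otherwise stay at $x$.
\end{enumerate}
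A step makes one call in expectation. If $f$ and $\varphi$ are separable and $K$ is a box, the proposal runs $d$ independent one-dimensional diffusions for a common exponential time.

\subsection{A Bregman Proximal Langevin Algorithm for Warm Starts}

Fix $\lambda\in(0,1/\alpha)$ and now set $\tau=\lambda/(1-\alpha\lambda)$. Let $\Pi(p)$ be the minimizer of $D_\varphi(\cdot,p)$ over $\oK$. By uniform continuity we can choose $\eta\in(0,1)$, without queries, such that
\begin{equation}\label{eq:eta}
D_\varphi\bigl(z,(1-\eta)y+\eta w\bigr)\le D_\varphi(z,y)+\lambda^2L^2\qquad\text{for all }z,y,w\in\oK .
\end{equation}
Start from $Y_0\sim\mu_K$ and iterate, for $k=1,\dots,n$,
\begin{equation}\label{eq:BPL}
X_k\sim R_\tau(Y_{k-1},\cdot),\qquad
Y_k=(1-\eta)\,\Pi\bigl(\lprox_{\lambda,g_{\xi_k}}(X_k)\bigr)+\eta W_k ,
\end{equation}
where the $W_k$ are independent and uniform on $K$. Their only role is to give $Y_k$ a bounded density. The output is $X_I$, where the index $I\in\{1,\dots,n\}$ is independent of the iterates and $\PP(I=k)\propto(1-\alpha\lambda)^{n-k}$.

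\section{Convergence Analysis}

The first result bounds the energy of $R_\tau u$ under the target by the mean squared change of $u$ along one proposal. The proposal is not reversible for the target, and the density of the target with respect to the reference measure may vary by an arbitrarily large factor.

\begin{theorem}[Weighted resolvent inequality]\label{thm:resolvent}
Let Assumption~\ref{a:phi} hold, and let $f$ and $g$ be Lipschitz on a window $K$, with $\Gamma(g)\le L^2$. Let $\ell\ge1$ and $0<\tau\le1/(\ell L^2)$. Draw $X\sim\pi_K$ and then $Y\sim R_\tau(X,\cdot)$. Every measurable $u\colon K\to[0,1]$ satisfies
\[
\int\bigl[(u-R_\tau u)^2+2\tau\Gamma(R_\tau u)\bigr]\dd\pi_K\le3\,\Ex\bigl(u(Y)-u(X)\bigr)^2+\e^{-\ell}.
\]
\end{theorem}

Together with \eqref{eq:BL}, this yields a weak Poincar\'e inequality for a Metropolis chain that RMA follows with high probability.

\begin{proposition}\label{prop:mix}
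Let Assumptions~\ref{a:phi}--\ref{a:g} hold. Put $B=170\Lambda\ell^2$ and $n=\lceil B\ell\rceil$. If RMA starts from a law that is $M$-warm for $\pi_K$, then its law $\nu_n$ after $n$ steps satisfies
\[
\|\nu_n-\pi_K\|_\TV\le M\bigl(\sqrt{B}\,\e^{-\ell/2}+3n\,\e^{-\ell}\bigr).
\]
\end{proposition}

Our main result follows.

\begin{theorem}[Warm start]\label{thm:warm}
Let Assumptions~\ref{a:phi}--\ref{a:g} hold, and let $\eps\in(0,1)$ and $M\ge1$. Suppose that one draw from a law that is $M$-warm for $\pi$ is given. With $K$ and $\ell$ chosen without queries, RMA returns a point whose law is within $\eps$ of $\pi$ in total variation. The expected number of value calls is
\[
O\Bigl(\Lambda\log^3\frac{2M\Lambda}{\eps}\Bigr).
\]
\end{theorem}

\begin{remark}
The proof of Proposition~\ref{prop:mix} uses convexity only to obtain \eqref{eq:BL} for $\pi_K$ and to ensure that $f$ and the $g_\xi$ are Lipschitz on $K$. It thus applies to nonconvex $f$ and $g_\xi$ with these properties. It also applies with $f=0$ when the whole potential is relatively Lipschitz and relatively strongly convex. The proposal is then the driftless diffusion of \citet{ahn2021}, reflected in $K$. Their hypotheses of relative smoothness and self-concordance are not needed.
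\end{remark}

A warm start can be produced by annealing or by the iteration \eqref{eq:BPL}.

\begin{proposition}\label{prop:prox}
Let Assumptions~\ref{a:phi}--\ref{a:g} hold and put $q=1-\alpha\lambda$. The law $\bar\rho$ of the output of \eqref{eq:BPL} satisfies
\[
\KL(\bar\rho\|\pi_K)\le\frac{q^n}{1-q^n}\,\Lambda+2\lambda L^2 .
\]
\end{proposition}

The bias $2\lambda L^2$ has the same order as the envelope bound in Proposition~\ref{prop:basic}(b), with no further factor depending on the dimension.

\begin{theorem}[Cold start]\label{thm:cold}
Let Assumptions~\ref{a:phi}--\ref{a:g} hold and let $\eps\in(0,1)$. With no initial sample, a point whose law is within $\eps$ of $\pi$ in total variation can be generated at either of the following expected costs:
\begin{enumerate}[label=(\alph*)]
\item $O(\Lambda^{3/2}\log^3(2\Lambda/\eps))$ value calls;
\item $O(\Lambda\eps^{-1}\log(2\Lambda/\eps))$ proximal calls and $O(\Lambda\log^3(2\Lambda/\eps))$ value calls.
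\end{enumerate}
\end{theorem}

\begin{corollary}[Arbitrary norms]\label{cor:norm}
Let $\|\cdot\|$ be a norm on $\RR^d$. Suppose that $f\colon\cX\to\RR$ is $\alpha$-strongly convex in this norm, and that $g=\Ex_\xi g_\xi$ is finite, with each $g_\xi$ convex and $L$-Lipschitz in this norm. Then the query bounds of Theorems~\ref{thm:warm} and~\ref{thm:cold} hold. The function $f$ need not be differentiable. Proximal calls use a mollification of $f/\alpha$ as the mirror map.
\end{corollary}

\section{Lower Bounds}

Linear dependence on $\Lambda$ is necessary already for the quadratic mirror map.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\Lambda_0>0$ such that the following holds for $\Lambda\ge\Lambda_0$. Take $\cX=\RR^d$, $\varphi=f=|\cdot|^2/2$, $\alpha=1$ and $L^2=\Lambda$. Consider an algorithm that has total variation error at most $1/10$ on every admissible instance and from every $10$-warm start. Its worst-case expected number of calls is at least $c\Lambda$ in each of these settings:
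\begin{enumerate}[label=(\alph*)]
\item $d=1$, and each call reveals the entire function $g_\xi$ for a fresh $\xi$;
\item $d=\lfloor\Lambda/4\rfloor$, and each call returns the exact value of $g$ at a chosen point.
\end{enumerate}
\end{theorem}

Part (a) is a standard coin-testing argument, included for completeness; compare \citet{gopi2022}. It covers value calls and proximal calls together. Part (b) shows that Theorem~\ref{thm:warm} remains optimal up to logarithms when the values are noiseless.

\section{Discussion}

For a relatively Lipschitz nonsmooth part and a relatively strongly convex known part, the worst-case number of function values needed from a warm start is of order $\max\{1,L^2/\alpha\}$, up to logarithms. Neither the dimension nor the higher derivatives of the mirror map enter.

Three questions remain open. First, these are bounds on queries and not on running time. The cost of simulating the reference diffusion depends on $f$, $\varphi$ and $d$, and we do not bound it. Second, our best cold-start bound is $\widetilde O(\Lambda\min\{\sqrt\Lambda,1/\eps\})$. We do not know whether $\widetilde O(\Lambda)$ is possible at high accuracy for every mirror map. Third, Theorem~\ref{thm:lower} does not cover exact subgradients or exact proximity operators of the full average $g$. These stronger oracles may allow a smaller power of $\Lambda$.

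\begin{thebibliography}{99}

\bibitem[Ahn and Chewi(2021)]{ahn2021}
K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. In \emph{NeurIPS}, 2021.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem[Andrieu et~al.(2022)]{andrieu2022}
C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Beskos et~al.(2006)]{beskos2006}
A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B}, 68, 2006.

\bibitem[Bobkov and Ledoux(2000)]{bobkov2000}
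S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis}, 10, 2000.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.

\bibitem[Brenier(1991)]{brenier1991}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44, 1991.

\bibitem[Chen et~al.(2026a)]{chen2026high}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

\bibitem[Chen et~al.(2026b)]{chen2026exact}
F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026b.

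\bibitem[Chen and Teboulle(1993)]{chen1993}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3, 1993.

\bibitem[Chen et~al.(2022)]{chen2022}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

\bibitem[Chewi et~al.(2020)]{chewi2020}
S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, P.~Rigollet, and A.~Stromme. Exponential ergodicity of mirror-Langevin diffusions. In \emph{NeurIPS}, 2020.

\bibitem[Davies(1989)]{davies1989}
E.~B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem[Durmus et~al.(2019)]{durmus2019}
A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Fukushima et~al.(2011)]{fukushima2011}
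M.~Fukushima, Y.~Oshima, and M.~Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, 2nd edition, 2011.

\bibitem[Gopi et~al.(2022)]{gopi2022}
S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

\bibitem[Gopi et~al.(2023a)]{gopi2023norms}
S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian. Private convex optimization in general norms. In \emph{SODA}, 2023a.

\bibitem[Gopi et~al.(2023b)]{gopi2023llt}
S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In \emph{COLT}, 2023b. arXiv:2302.06085.

\bibitem[Gu et~al.(2026)]{gu2026}
A.~Gu, B.~Shi, and K.~Tian. Functional stochastic localization. arXiv:2602.03999, 2026.

\bibitem[Guan et~al.(2025)]{guan2025}
Y.~Guan, K.~Balasubramanian, and S.~Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. Preprint, 2025.

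\bibitem[Hairer et~al.(2014)]{hairer2014}
M.~Hairer, A.~M. Stuart, and S.~J. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Annals of Applied Probability}, 24, 2014.

\bibitem[Lau and Liu(2022)]{lau2022}
T.~T.-K. Lau and H.~Liu. Bregman proximal Langevin Monte Carlo via Bregman--Moreau envelopes. In \emph{ICML}, 2022. arXiv:2207.04387.

\bibitem[Lee et~al.(2021)]{lee2021}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem[Liu and Chewi(2026)]{liu2026}
L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

\bibitem[Lov\'asz and Vempala(2006)]{lovasz2006}
L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem[McCann(1997)]{mccann1997}
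R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 1997.

\bibitem[Salim et~al.(2019)]{salim2019}
A.~Salim, D.~Kovalev, and P.~Richt\'arik. Stochastic proximal Langevin algorithm: potential splitting and nonasymptotic rates. In \emph{NeurIPS}, 2019.

\bibitem[Srinivasan et~al.(2024)]{srinivasan2024}
V.~Srinivasan, A.~Wibisono, and A.~Wilson. Fast sampling from constrained spaces using the Metropolis-adjusted mirror Langevin algorithm. In \emph{COLT}, 2024.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Text}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:basic}}

(a) Let $A(t)=\log\int_K\e^{-tg}\dd\mu$. For $t\ge0$, the derivative $A''(t)$ is the variance of $g$ under the law proportional to $\e^{-f-tg}\mathbf 1_K$. Thus $A''(t)\le\Lambda$ by \eqref{eq:BL}, and
\begin{equation}\label{eq:chi}
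\int\Bigl(\frac{\mathrm{d}\pi_K}{\mathrm{d}\mu_K}\Bigr)^2\dd\mu_K=\e^{A(2)-2A(1)+A(0)}\le\e^\Lambda .
\end{equation}
Jensen's inequality gives $\KL(\pi_K\|\mu_K)\le\Lambda$. Now apply \eqref{eq:chi} to windows increasing to $\cX$. Monotone convergence gives $\int(\mathrm{d}\pi/\mathrm{d}\mu)^2\dd\mu\le\e^\Lambda$, and the second claim follows from the Cauchy--Schwarz inequality.

(b) For $x,y\in\cX$, integration along the segment from $x$ to $y$ gives
\begin{equation}\label{eq:segment}
|g_\xi(x)-g_\xi(y)|^2\le L^2\int_0^1\ip{y-x}{\nabla^2\varphi(x+t(y-x))(y-x)}\dd t
=L^2\bigl(D_\varphi(x,y)+D_\varphi(y,x)\bigr).
\end{equation}
This holds first for almost every pair, and then for every pair by continuity. Let $p=\lprox_{\lambda,g_\xi}(x)$. Optimality of $p$ gives the three-point inequality \citep{chen1993}
\begin{equation}\label{eq:three}
\lambda g_\xi(p)+D_\varphi(p,x)+D_\varphi(z,p)\le\lambda g_\xi(z)+D_\varphi(z,x),\qquad z\in\oK .
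\end{equation}
Take $z=x$ and put $S=D_\varphi(p,x)+D_\varphi(x,p)$. By \eqref{eq:segment},
\[
S\le\lambda\bigl(g_\xi(x)-g_\xi(p)\bigr)\le\lambda L\sqrt S .
\]
Hence $\sqrt S\le\lambda L$ and $g_\xi(p)\ge g_\xi(x)-\lambda L^2$. The envelope bound follows from $g_\xi(p)\le\lenv_{\lambda,g_\xi}(x)\le g_\xi(x)$. Substituting the lower bound on $g_\xi(p)$ in \eqref{eq:three} gives \eqref{eq:proxstep}. \qed

\subsection{Proof of Theorem~\ref{thm:resolvent}}

Put
\[
v=R_\tau u,\qquad \sigma=R_\tau(u^2)-v^2,\qquad Q=(u-v)^2+2\tau\Gamma(v).
\]
The value $\sigma(x)$ is the variance of $u$ under $R_\tau(x,\cdot)$. Therefore $0\le\sigma\le1/4$ and
\begin{equation}\label{eq:sigma}
\int\sigma\dd\pi_K\le\Ex\bigl(u(Y)-u(X)\bigr)^2 .
\end{equation}
Both $v$ and $\sigma$ lie in the algebra $H^1(K)\cap L^\infty(K)$.

\emph{An equation for $\sigma$.} Let $\zeta$ belong to this algebra. Equation \eqref{eq:res} for $R_\tau(u^2)$ gives
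\[
\int\bigl[\sigma\zeta+\tau\Gamma(\sigma,\zeta)\bigr]\dd\mu_K
=\int\bigl[(u^2-v^2)\zeta-2\tau v\,\Gamma(v,\zeta)\bigr]\dd\mu_K .
\]
Equation \eqref{eq:res} for $v$, tested with $v\zeta$, gives
\[
\tau\int v\,\Gamma(v,\zeta)\dd\mu_K=\int\bigl[uv-v^2-\tau\Gamma(v)\bigr]\zeta\dd\mu_K .
\]
Combining the two identities,
\begin{equation}\label{eq:sigmaeq}
\int\bigl[\sigma\zeta+\tau\Gamma(\sigma,\zeta)\bigr]\dd\mu_K=\int Q\zeta\dd\mu_K .
\end{equation}

\emph{The test function.} Let $s=\e^{-\ell}$. For $0\le r\le1/4$, define
\[
F(r)=1+\frac1\ell\log\frac1{r+s}.
\]
Since $s\le r+s\le1$, we have $1\le F\le2$. Let $w=\mathrm{d}\pi_K/\mathrm{d}\mu_K$. This function is Lipschitz, and $\nabla w=-w\nabla g$. Taking $\zeta=F(\sigma)w$ in \eqref{eq:sigmaeq} and using $Q\ge0$, we get
\begin{align*}
\int Q\dd\pi_K\le\int QF(\sigma)\dd\pi_K
&=\int\Bigl[\sigma F(\sigma)-\frac{\tau\,\Gamma(\sigma)}{\ell(\sigma+s)}-\tau F(\sigma)\Gamma(\sigma,g)\Bigr]\dd\pi_K\\
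&\le\int\Bigl[2\sigma+\tau\Bigl(2L\sqrt{\Gamma(\sigma)}-\frac{\Gamma(\sigma)}{\ell(\sigma+s)}\Bigr)\Bigr]\dd\pi_K\\
&\le\int\bigl[2\sigma+\tau\ell L^2(\sigma+s)\bigr]\dd\pi_K .
\end{align*}
The last step uses $2La-a^2/b\le L^2b$ for $b>0$. As $\tau\ell L^2\le1$, the right side is at most $3\int\sigma\dd\pi_K+s$. Now apply \eqref{eq:sigma}. \qed

\subsection{Proof of Proposition~\ref{prop:mix}}

Here $\tau=1/(8\ell^2L^2)$ and $s=\e^{-\ell}$. As before, $X\sim\pi_K$ and $Y\sim R_\tau(X,\cdot)$. We first show that a relatively Lipschitz function changes little along a proposal.

\begin{lemma}\label{lem:tail}
Let $h$ be Lipschitz on $K$ with $\Gamma(h)\le L^2$, and put $\Delta_h=h(Y)-h(X)$. Then
\[
\PP(|\Delta_h|>1)\le4s\qquad\text{and}\qquad\Ex(|\Delta_h|-1)_+\le4s .
\]
\end{lemma}

\begin{proof}
Norms in this proof are those of $L^2(\mu_K)$. Let $\theta=\pm\ell$ and $w=\mathrm{d}\pi_K/\mathrm{d}\mu_K$. Set $u=\e^{\theta h}$, $v=R_\tau u$ and $\beta=\frac12\log w-\theta h$. Then $\e^\beta u=\sqrt w$ has norm one, and
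\[
\tau\Gamma(\beta)\le\tau(\ell+\tfrac12)^2L^2\le\tfrac12 .
\]
Test \eqref{eq:res} with $\e^{2\beta}v$ and use
\[
\Gamma(v,\e^{2\beta}v)=\Gamma(\e^\beta v)-\e^{2\beta}v^2\Gamma(\beta)\ge-\e^{2\beta}v^2\Gamma(\beta).
\]
This gives $\frac12\|\e^\beta v\|^2\le\|\e^\beta u\|\,\|\e^\beta v\|$, so $\|\e^\beta v\|\le2$. Therefore
\[
\Ex\,\e^{\theta\Delta_h}=\int w\,\e^{-\theta h}v\dd\mu_K=\int\sqrt w\,\e^\beta v\dd\mu_K\le2 .
\]
It follows that $\PP(|\Delta_h|>t)\le4\e^{-\ell t}$. Take $t=1$ for the first claim, and integrate over $t\ge1$ for the second.
\end{proof}

\emph{An ideal chain.} Write $\Delta=g(y)-g(x)$. Let $P$ be the kernel that proposes $y\sim R_\tau(x,\cdot)$ and accepts with probability
\[
a(x,y)=\tfrac12\,\e^{-(1+\Delta)/2}\,\mathbf 1\{|\Delta|\le1\}.
\]
The function $\e^{-g(x)}a(x,y)$ is symmetric, so $P$ is reversible for $\pi_K$. Since $a\le1/2$, the spectrum of $P$ on $L^2(\pi_K)$ lies in $[0,1]$. Its Dirichlet form is
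\[
\cE(u)=\tfrac12\,\Ex\bigl[a(X,Y)(u(Y)-u(X))^2\bigr].
\]

\emph{A weak Poincar\'e inequality.} Let $0\le u\le1$. Since $a\ge1/(2\e)$ when $|\Delta|\le1$, Lemma~\ref{lem:tail} gives
\[
\Ex\bigl(u(Y)-u(X)\bigr)^2\le4\e\,\cE(u)+4s .
\]
Let $v=R_\tau u$. By the triangle inequality, \eqref{eq:BL} and the Cauchy--Schwarz inequality,
\begin{align*}
\Var_{\pi_K}(u)
&\le\biggl[\Bigl(\int(u-v)^2\dd\pi_K\Bigr)^{1/2}+\Bigl(\frac1\alpha\int\Gamma(v)\dd\pi_K\Bigr)^{1/2}\biggr]^2\\
&\le\Bigl(1+\frac1{2\alpha\tau}\Bigr)\int\bigl[(u-v)^2+2\tau\Gamma(v)\bigr]\dd\pi_K .
\end{align*}
Here $1+1/(2\alpha\tau)=1+4\Lambda\ell^2\le5\Lambda\ell^2$. Theorem~\ref{thm:resolvent} now yields
\begin{equation}\label{eq:WPI}
\Var_{\pi_K}(u)\le5\Lambda\ell^2\bigl(12\e\,\cE(u)+13s\bigr)\le B\bigl(\cE(u)+s\bigr).
\end{equation}

\emph{Mixing of the ideal chain.} Let $\nu_0\le M\pi_K$ be the initial law, and put $u_k=M^{-1}\,\mathrm{d}(\nu_0P^k)/\mathrm{d}\pi_K$. By reversibility $u_{k+1}=Pu_k$, so $0\le u_k\le1$ for all $k$. The operator inequality $P^2\preceq P$ and \eqref{eq:WPI} give
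\[
\Var_{\pi_K}(u_{k+1})\le\Var_{\pi_K}(u_k)-\cE(u_k)\le(1-1/B)\Var_{\pi_K}(u_k)+s .
\]
Thus $\Var_{\pi_K}(u_n)\le\e^{-n/B}+Bs\le2Bs$, and
\begin{equation}\label{eq:ideal}
\|\nu_0P^n-\pi_K\|_\TV\le\frac M2\sqrt{\Var_{\pi_K}(u_n)}\le M\sqrt{Bs}.
\end{equation}

\emph{Comparison with RMA.} Given $(x,y)$, the generating function of the Poisson law shows that RMA accepts with probability
\[
\hat a(x,y)=\tfrac12\exp\Bigl(-\frac{1+\Ex_\xi\,\delta}{2}\Bigr),
\]
where $\delta$ is $g_\xi(y)-g_\xi(x)$ clipped to $[-1,1]$. The map $r\mapsto\frac12\e^{-(1+r)/2}$ is $\frac14$-Lipschitz on $[-1,1]$. Hence
\[
|a-\hat a|\le\tfrac12\mathbf 1\{|\Delta|>1\}+\tfrac14\Ex_\xi\bigl(|g_\xi(y)-g_\xi(x)|-1\bigr)_+ .
\]
Applying Lemma~\ref{lem:tail} to $g$ and to each $g_\xi$ gives $\Ex|a(X,Y)-\hat a(X,Y)|\le3s$.

Run the two chains from the same point, with common proposals and maximally coupled decisions, until they first disagree. The ideal chain is $M$-warm at every step. The probability of a disagreement within $n$ steps is therefore at most $3Mns$. Adding this to \eqref{eq:ideal} completes the proof. \qed

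\subsection{Proof of Theorem~\ref{thm:warm}}

Choose $K$ with $\mu(\cX\setminus K)\le\e^{-\Lambda}(\eps/(8M))^2$. By Proposition~\ref{prop:basic}(a),
\[
\|\pi-\pi_K\|_\TV=\pi(\cX\setminus K)\le\frac{\eps}{8M}.
\]
The initial point lies outside $K$ with probability at most $\eps/8$. In that case return it unchanged. Conditioned on lying in $K$, its law is $2M$-warm for $\pi_K$.

Take $\ell=C\log(2M\Lambda/\eps)$ with a sufficiently large universal constant $C$. The bound of Proposition~\ref{prop:mix}, with $2M$ in place of $M$, is then at most $\eps/2$. The total error is less than $\eps$, and the expected number of calls is at most $n=O(\Lambda\ell^3)$. \qed

\subsection{Proof of Proposition~\ref{prop:prox}}

Write $H(\rho)=\KL(\rho\|\mu_K)$. The next lemma is a resolvent version of the evolution inequality of \citet{ahn2021}. We prove it in full because $\varphi$ is only $C^2$.

\begin{lemma}\label{lem:EVI}
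Let $\rho$ have a bounded density on $K$, and let $\rho'=\rho R_\tau$. Then
\[
(1+\alpha\tau)\,\cT(\pi_K,\rho')\le\cT(\pi_K,\rho)+\tau\bigl(H(\pi_K)-H(\rho')\bigr).
\]
\end{lemma}

\begin{proof}
Let $u=\mathrm{d}\rho/\mathrm{d}\mu_K$, so that $v=R_\tau u=\mathrm{d}\rho'/\mathrm{d}\mu_K$. We may assume that $u$, and hence $v$, is bounded below by a positive constant. Indeed, one can replace $\rho$ by $(1-t)\rho+t\mu_K$ and let $t\downarrow0$. All terms converge because the cost and the densities are bounded. The Lebesgue density $r$ of $\rho'$ then satisfies $\log r\in H^1(K)$.

\emph{Step 1: duality.} The map $\nabla\varphi$ is a bi-Lipschitz $C^1$ diffeomorphism from $K$ onto its image. Thus $\omega=(\nabla\varphi)_\#\rho'$ is absolutely continuous with bounded support. By Brenier's theorem \citep{brenier1991}, there is a convex Lipschitz function $\Psi$ on $\RR^d$ whose gradient takes values in $\oK$ and pushes $\omega$ to $\pi_K$. Put
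\[
T=\nabla\Psi\circ\nabla\varphi,\qquad
\chi(x)=\ip{x}{\nabla\varphi(x)}-\varphi(x)-\Psi(\nabla\varphi(x)).
\]
The Fenchel--Young inequality gives
\[
D_\varphi(z,x)\ge\chi(x)+\varphi(z)-\Psi^*(z),
\]
with equality at $z=T(x)$. Consequently $\cT(\pi_K,\rho')=\int D_\varphi(T(x),x)\dd\rho'$, and
\[
\cT(\pi_K,\rho')-\cT(\pi_K,\rho)\le\int\chi\,(v-u)\dd\mu_K .
\]
The function $\chi$ is Lipschitz, with $\nabla\chi(x)=\nabla^2\varphi(x)(x-T(x))$ almost everywhere. Test \eqref{eq:res} with $\chi$ and use $\nabla\log v=\nabla\log r+\nabla f$. We obtain
\begin{equation}\label{eq:dual}
\cT(\pi_K,\rho')-\cT(\pi_K,\rho)\le\tau\int\ip{T(x)-x}{\nabla\log r+\nabla f}\dd\rho' .
\end{equation}

\emph{Step 2: the potential.} Convexity of $f-\alpha\varphi$ gives
\begin{equation}\label{eq:pot}
\int\ip{T(x)-x}{\nabla f}\dd\rho'\le\int f\dd\pi_K-\int f\dd\rho'-\alpha\,\cT(\pi_K,\rho').
\end{equation}

\emph{Step 3: the entropy.} For a law with Lebesgue density $m$, let $\Ent$ denote $\int m\log m\dd x$. We claim that
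\begin{equation}\label{eq:ent}
\int\ip{T(x)-x}{\nabla\log r}\dd\rho'\le\Ent(\pi_K)-\Ent(\rho').
\end{equation}
We use convexity along a generalized geodesic \citep{ambrosio2008}. For $t\in[0,1]$, put $T_t(x)=(1-t)x+tT(x)$ and $\gamma_t=(T_t)_\#\rho'$. Then $\gamma_t=(\nabla\Psi_t)_\#\omega$, where
\[
\Psi_t=(1-t)\Psi_0+t\Psi,\qquad\Psi_0(p)=\max_{x\in\oK}\{\ip xp-\varphi(x)\}.
\]
By monotonicity of $\nabla\Psi$,
\[
\ip{T_t(x)-T_t(y)}{\nabla\varphi(x)-\nabla\varphi(y)}\ge(1-t)\ip{x-y}{\nabla\varphi(x)-\nabla\varphi(y)} .
\]
Hence $T_t$ has a Lipschitz inverse for $t<1$. As $\gamma_1=\pi_K$, every $\gamma_t$ has a density $r_t$. The change of variables formula for gradients of convex functions \citep[Theorem~4.4]{mccann1997} states that
\[
r_t(\nabla\Psi_t(p))\,\det\nabla^2\Psi_t(p)=\omega(p)\qquad\text{for $\omega$-almost every }p,
\]
where $\omega(p)$ is the density and Hessians are taken in the Alexandrov sense. Monotonicity of the determinant gives $\|r_t\|_\infty\le(1-t)^{-d}\|r\|_\infty$. Concavity of $\log\det$ gives
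\[
\Ent(\gamma_t)\le(1-t)\Ent(\rho')+t\Ent(\pi_K).
\]
Also $\Ent(\gamma_t)\ge\int\log r\dd\gamma_t$, since $\KL(\gamma_t\|\rho')\ge0$. For $0<t\le1/2$ it follows that
\[
I_t(\log r)\le\Ent(\pi_K)-\Ent(\rho'),\qquad\text{where}\quad I_t(h)=\frac1t\int(h\circ T_t-h)\dd\rho' .
\]
If $h$ is smooth up to the boundary, the density bound gives
\[
|I_t(h)|\le2^d\|r\|_\infty\operatorname{diam}(K)\,\|\nabla h\|_{L^1(K)},
\]
and $I_t(h)\to\int\ip{T(x)-x}{\nabla h}\dd\rho'$ as $t\downarrow0$. Such functions are dense in $H^1(K)$, so the bound and then the limit extend to all $h\in H^1(K)$. Taking $h=\log r$ proves \eqref{eq:ent}.

Finally, $H(\gamma)$ and $\Ent(\gamma)+\int f\dd\gamma$ differ by a constant independent of $\gamma$. Substituting \eqref{eq:pot} and \eqref{eq:ent} in \eqref{eq:dual} proves the lemma.
\end{proof}

Let $\rho_k$ be the law of $X_k$, and put $a_k=\cT(\pi_K,\mathrm{law}(Y_k))$. Each $Y_k$ has a bounded density. Since $1/(1+\alpha\tau)=q$ and $q\tau=\lambda$, Lemma~\ref{lem:EVI} gives
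\[
\cT(\pi_K,\rho_k)\le q\,a_{k-1}+\lambda\bigl(H(\pi_K)-H(\rho_k)\bigr).
\]
Couple $X_k$ optimally with $Z\sim\pi_K$, independently of $(\xi_k,W_k)$. Bregman projection satisfies $D_\varphi(z,\Pi(p))\le D_\varphi(z,p)$ for $z\in\oK$. Hence \eqref{eq:proxstep} and \eqref{eq:eta} give
\[
a_k\le\cT(\pi_K,\rho_k)+\lambda\Bigl(\int g\dd\pi_K-\int g\dd\rho_k\Bigr)+2\lambda^2L^2 .
\]
Because $\KL(\rho_k\|\pi_K)=H(\rho_k)-H(\pi_K)+\int g\dd\rho_k-\int g\dd\pi_K$, these inequalities combine to
\[
a_k\le q\,a_{k-1}-\lambda\,\KL(\rho_k\|\pi_K)+2\lambda^2L^2 .
\]
Iterate this bound, and use $a_n\ge0$ and $\lambda\sum_{k=1}^nq^{n-k}=(1-q^n)/\alpha$. By convexity of relative entropy,
\[
\KL(\bar\rho\|\pi_K)\le\frac{\sum_kq^{n-k}\,\KL(\rho_k\|\pi_K)}{\sum_kq^{n-k}}\le\frac{q^n}{1-q^n}\,\alpha a_0+2\lambda L^2 .
\]
Lemma~\ref{lem:EVI} with $\rho=\rho'=\mu_K$ shows that $\alpha a_0\le H(\pi_K)$. This is at most $\Lambda$ by Proposition~\ref{prop:basic}(a). \qed

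\subsection{Proof of Theorem~\ref{thm:cold}}

Choose $K$ as in the proof of Theorem~\ref{thm:warm}, with $M=1$. It suffices to sample from $\pi_K$ with error at most $3\eps/4$.

(a) Let $J=\lceil\sqrt{2\Lambda}\rceil$ and $\pi_j\propto\e^{-f-(j/J)g}\mathbf 1_K$ for $0\le j\le J$. The measure $\pi_0=\mu_K$ is known, and $\pi_J=\pi_K$. Each pair $(f,(j/J)g)$ satisfies the convexity and Lipschitz assumptions.

The ratio $r=\mathrm{d}\pi_{j-1}/\mathrm{d}\pi_j$ is proportional to $\e^{g/J}$. By \eqref{eq:BL},
\[
\int r^2\dd\pi_j-1\le\frac{\Lambda}{J^2}\int r^2\dd\pi_j\le\frac12\int r^2\dd\pi_j .
\]
Thus $\int r\dd\pi_{j-1}=\int r^2\dd\pi_j\le2$. Put $\delta=\eps/(4J)$. Markov's inequality gives $\pi_{j-1}(r>2/\delta)\le\delta$. Conditioning on the complementary event shows that $\pi_{j-1}$ is within $\delta$ of a law that is $(4/\delta)$-warm for $\pi_j$.

By Proposition~\ref{prop:mix}, running RMA for $\pi_j$ for $O(\Lambda\log^3(2\Lambda/\eps))$ steps maps $\pi_{j-1}$ to within $2\delta$ of $\pi_j$. Markov kernels contract total variation, so the errors of the $J$ stages add up to at most $2J\delta=\eps/2$. Multiplying the cost of one stage by $J$ gives (a).

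(b) Let $\delta=\eps/4$. Run \eqref{eq:BPL} with
\[
\lambda=\frac{\delta}{4L^2},\qquad n=\Bigl\lceil\frac{4\Lambda}\delta\log\frac{4\Lambda}\delta\Bigr\rceil .
\]
Then $q^n\le\delta/(4\Lambda)\le1/4$, and Proposition~\ref{prop:prox} gives $\KL(\bar\rho\|\pi_K)\le\delta/3+\delta/2\le\delta$.

The function $t\log t-t+1$ is nonnegative, and it is at least $t$ when $t\ge\e^2$. Hence $\bar\rho(\mathrm{d}\bar\rho/\mathrm{d}\pi_K>\e^2)\le\delta$. So $\bar\rho$ is within $\delta$ of a law that is $2\e^2$-warm for $\pi_K$. By Proposition~\ref{prop:mix}, a further $O(\Lambda\log^3(2\Lambda/\eps))$ steps of RMA give error at most $\delta+\eps/2$. \qed

\subsection{Proof of Corollary~\ref{cor:norm}}

Strong convexity makes $\e^{-f}$ and $\e^{-f-g}$ integrable. Given a window $K$, mollify $f$ on a convex neighborhood of $\oK$. The resulting function $\tilde f$ is smooth and $\alpha$-strongly convex in the same norm. Set $\varphi=\tilde f/\alpha$. Then $\ip{h}{\nabla^2\varphi\,h}\ge\|h\|^2$ for all $h$, so by duality
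\[
\Gamma(g_\xi)\le\|\nabla g_\xi\|_*^2\le L^2 .
\]
The triple $(\varphi,\tilde f,g)$ therefore satisfies our assumptions on that neighborhood.

As the mollification radius tends to zero, $\tilde f\to f$ uniformly on $\oK$. Thus \eqref{eq:chi}, and with it Proposition~\ref{prop:basic}(a), also holds for $f$. We can therefore choose $K$ as before, and then choose the radius so that $|\tilde f-f|\le\eps/10$ on $\oK$. Neither choice uses a query. Replacing $f$ by $\tilde f$ multiplies the density of $\pi_K$ by a factor between $\e^{-\eps/5}$ and $\e^{\eps/5}$. This adds $O(\eps)$ to the error and changes the warmness by a constant factor. The preceding proofs apply after rescaling $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Let $L\ge2$ and $g_\xi(x)=-\xi Lx$, where $\xi\in\{-1,1\}$ has mean $1/L$ or $-1/L$. The two targets are $\mathsf N(1,1)$ and $\mathsf N(-1,1)$, whose total variation distance exceeds $0.68$. The uniform law on $[-1,1]$ is $10$-warm for both, since $\e^2\sqrt{2\pi}/2<10$. From this common start, the two output laws must be at distance at least $0.48$.

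The relative entropy between the two laws of $\xi$ is
\[
\frac1L\log\frac{L+1}{L-1}\le\frac3{L^2}.
\]
Let $N$ be the number of calls on the first instance. The chain rule and Pinsker's inequality give $2(0.48)^2\le3\,\Ex N/L^2$. Hence $\Ex N\ge0.15\,\Lambda$.

(b) Let $c_0=10^{-4}$ and $n=\lfloor c_0d\rfloor$. All $o(1)$ terms refer to $d\to\infty$. Suppose that an algorithm with error at most $1/10$ makes at most $n/20$ calls in expectation on every instance. Stop it after $n$ calls. By Markov's inequality, the stopped algorithm has error at most $0.15$.

Draw independent vectors $b,W\sim\mathsf N(0,I_d)$. Given them, draw $u$ uniformly from the unit vectors with $\ip uW>0$. Take $g(x)=-\ip bx$, so that $\pi=\mathsf N(b,I_d)$, and give the algorithm the initial point $X_0=b+W$. The instance is admissible when $|b|^2\le4d$, which has probability $1-o(1)$. Given $(b,u)$, the law of $X_0$ is $\pi$ conditioned on $\{x:\ip u{x-b}>0\}$, which is $2$-warm. The opposite half-space has $\pi$-measure $1/2$, so the output $X$ satisfies
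\begin{equation}\label{eq:half}
\PP\bigl(\ip u{X-b}\le0\bigr)\ge0.35-o(1).
\end{equation}

Put $Z=b-X_0/2$ and $m=(X-X_0)/2$. The vector $Z$ has law $\mathsf N(0,I_d/2)$ and is independent of $X_0$. For an exact sample $X^*$ from $\pi$, the vector $b-X^*/2$ also has law $\mathsf N(0,I_d/2)$. By accuracy and concentration, with probability at least $0.85-o(1)$,
\begin{equation}\label{eq:norms}
|Z-m|^2=|b-X/2|^2\le(\tfrac12+c_0)d\qquad\text{and}\qquad|Z|^2\ge(\tfrac12-c_0)d .
\end{equation}

Given $X_0$, each call reveals one linear functional of $Z$. After padding and orthonormalizing the queries, we may assume that the algorithm learns the projection of $Z$ onto an adaptively chosen subspace of dimension $n$. The $n$ revealed coordinates are independent $\mathsf N(0,1/2)$ variables. Given the transcript and the random seed, the orthogonal component of $Z$ is still a centered Gaussian with variance $1/2$ in each direction. The vector $m$ is determined by $X_0$, the transcript and the seed. Therefore, with probability $1-o(1)$,
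\[
\ip Zm\le|m|\sqrt{c_0d}.
\]
Together with \eqref{eq:norms}, this gives $|m|^2-2|m|\sqrt{c_0d}\le2c_0d$. Hence $|m|\le3\sqrt{c_0d}$, that is, $|X-X_0|\le0.06\sqrt d$.

Also $|W|\ge0.6\sqrt d$ with probability $1-o(1)$. So, with probability at least $0.85-o(1)$, the angle between $W=X_0-b$ and $X-b$ is at most $\arcsin(0.1)$. Given $b$, $W$ and the seed, the vector $u$ is uniform on its hemisphere. On the event just described, the conditional probability that $\ip u{X-b}\le0$ is this angle as a fraction of a straight angle, which is less than $0.04$. Thus
\[
\PP\bigl(\ip u{X-b}\le0\bigr)\le0.19+o(1).
\]
This contradicts \eqref{eq:half} for large $d$. The expected number of calls must therefore exceed $n/20=\Omega(\Lambda)$ on some instance. \qed

\end{document}
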